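\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}

\newtheorem{mresult}{Main Result}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\spn}[2]{\langle #2\rangle_{#1}}
\newcommand{\grep}{\check{\rho}}
\newcommand{\wt}{\widetilde}

\title{Intersecting Saturated Subgreedoids of a Strong Polymatroid Greedoid, and an Associated Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A subgreedoid of a \emph{host} greedoid is \emph{saturated} if it is a union of flats of the host. Matroids and distributive supermatroids both arise this way. We study the problem of finding a longest word common to two saturated subgreedoids.
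First we prove a min--max theorem when the host is a \emph{strong polymatroid greedoid}, or more generally an interval greedoid whose flat supports are closed under intersection.
Then we solve the problem over these hosts in polynomial time, given feasibility oracles and an oracle for the host's greatest representation.
This carries the intersection theorems of Edmonds and Tardos from hosts with Boolean and distributive lattices of flats to hosts realizing every finite semimodular lattice.
Finally we prove a converse. In any class of interval greedoids closed under direct sums and under adding a letter with one prerequisite, a single member violating the condition on flat supports makes the problem NP-hard and forces exponentially many queries. So a polymatroid greedoid is strong exactly when the class it generates is tractable.
\end{abstract}

\section{Introduction}

One matroid calls for the greedy algorithm, two call for augmenting paths, and three are NP-hard. Greedoids were designed to generalize the first of these facts. The second, Edmonds' intersection theorem \cite{Edm70,Edm79}, has been much harder to carry over. Intersecting a greedoid with a matroid is already NP-hard \cite{MU04}, so the two structures must somehow agree about prerequisites. Tardos \cite{Tar90} found one way for them to agree. She gave a good characterization for two \emph{distributive supermatroids}, whose feasible sets are ideals of one common poset.

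In a poset, each prerequisite has to be selected itself. Streit and Garg \cite{SG24} introduced \emph{strong polymatroid greedoids}, in which it is enough to span a prerequisite \cite{SG26}. These are the optimistic interval greedoids whose flat supports are closed under intersection. Recalling Tardos' theorem, they showed that optimistic distributive supermatroids belong to this class. We ask whether there is an intersection theorem over the whole class, and whether the class is the right place to stop. Both answers are yes, in the following setting.

Fix an interval greedoid $\Lambda$, the \emph{host}, which describes how solutions are built. Hosts are always taken to have no loops. A greedoid $\Lambda_1\subseteq\Lambda$ is a \emph{saturated subgreedoid} if it is a union of flats of $\Lambda$. Thus it constrains the state that a word reaches, and it retains the exchange axiom. The \emph{intersection problem over $\Lambda$} asks for a longest word in $\Lambda_1\cap\Lambda_2$, where $\Lambda_1$ and $\Lambda_2$ are saturated subgreedoids. Over the free host this is matroid intersection, and over a poset antimatroid it is Tardos' problem. The lattices of flats of these hosts are Boolean and distributive, respectively. In contrast, every finite semimodular lattice is the lattice of flats of a strong polymatroid greedoid.

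\begin{mresult}\label{mr:minmax}
Let $\Lambda$ be an interval greedoid whose flat supports are closed under intersection, such as a strong polymatroid greedoid. For any saturated subgreedoids $\Lambda_1$ and $\Lambda_2$,
\[
\max\{|\alpha| : \alpha\in\Lambda_1\cap\Lambda_2\}
=\min\{r(G)+r(A)-r(W(G)) : (G,A)\text{ is a barrier}\}.
\]
\end{mresult}

Here $G$ is a flat of $\Lambda_1$ and $A$ is a flat of $\Lambda_2$. Informally, $W(G)$ collects the prerequisites of the first letters leading out of $G$, and $(G,A)$ is a barrier when $A$ spans each of these letters without needing it. Definitions~\ref{def:frontier} and~\ref{def:barrier} make this precise. For matroids the last term vanishes and we recover Edmonds' theorem. The proof is constructive. It accesses the host through the function
\[
\grep(X)\triangleq\min\{r(F) : F\text{ is a flat of $\Lambda$ whose support contains }X\},
\]
which is the \emph{greatest representation} of \cite{SG24} when the host is strong.

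\begin{mresult}\label{mr:alg}
In the setting of Main Result~\ref{mr:minmax}, suppose we have feasibility oracles for $\Lambda_1,\Lambda_2$ and an oracle for $\grep$. Then a longest common word and a minimizing barrier can be found in deterministic polynomial time. On $n$ letters, $O(n\,r(\Lambda)^3)$ feasibility queries suffice.
\end{mresult}

Our last result shows that the condition on flat supports is the exact boundary of tractability. A \emph{pendant extension} adds one letter to a greedoid, which becomes available once a chosen old letter is spanned. Direct sums and pendant extensions both preserve the condition.

\begin{mresult}\label{mr:dichotomy}
Let $\mathcal C$ be a class of interval greedoids without loops that is closed under direct sums and pendant extensions.
\begin{enumerate}
\item If every member has flat supports closed under intersection, then the intersection problem over $\mathcal C$ is solvable in polynomial time with the oracles of Main Result~\ref{mr:alg}.
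\item Otherwise there is a member such that, over direct sums of its copies, the problem requires $2^{\Omega(n)}$ feasibility queries, even with randomization. Over the same hosts it is NP-hard for saturated subgreedoids described explicitly by partition matroids.
\end{enumerate}
In particular, a polymatroid greedoid without loops is strong if and only if polynomially many queries solve the intersection problem over the class it generates by the two operations.
\end{mresult}

Streit and Garg characterize strong polymatroid greedoids by several order-theoretic conditions, and Main Result~\ref{mr:dichotomy} adds an algorithmic one. The hard side includes undirected branching greedoids, so a polymatroid representation of the host is not enough. Our positive results concern length only. Appendix~\ref{app:weights} shows that the weighted problem over strong hosts is NP-hard, even when no letter outweighs any of its prerequisites.

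\subsection{Organization}
Sections~\ref{sec:related} and~\ref{sec:prelim} cover earlier work and background. Section~\ref{sec:saturated} develops saturated subgreedoids and proves the Anchoring Lemma, on which both directions of the min--max theorem depend. Section~\ref{sec:intersection} proves Main Results~\ref{mr:minmax} and~\ref{mr:alg}. Section~\ref{sec:dichotomy} proves Main Result~\ref{mr:dichotomy}, by showing that any letter with two minimal flats can be used to simulate a third matroid.

\section{Related Work}\label{sec:related}

The min--max theorem for two matroids is due to Edmonds \cite{Edm70}, and augmenting path algorithms appear in \cite{Law75,Edm79}. Dunstan, Ingleton and Welsh \cite{DIW72} defined supermatroids on partially ordered sets. The closest result to ours is Tardos' intersection theorem for distributive supermatroids \cite{Tar90}, whose characterization is already more involved than Edmonds'. Peled and Srinivasan \cite{PS93} gave a polynomial algorithm and duality theorems for the related poset matching problem. We claim no novelty for the existence of an intersection theorem over poset hosts. Our contributions are the passage beyond distributivity and the converse.

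Axiom systems for supermatroids have been studied on distributive lattices \cite{BNP98} and on modular lattices \cite{MN20}. On a distributive lattice the axioms of \cite{DIW72} agree with ours. In general they are weaker, and Remark~\ref{rem:diw} shows that they are too weak for efficient intersection on semimodular lattices. The link between semimodular lattices and languages goes back to Faigle \cite{Fai80} and Crapo \cite{Cra84}, and our use of join-irreducible flats follows Faigle's point of view.

Korte and Lov\'asz introduced polymatroid greedoids \cite{KL85}. Their paper on intersecting matroids with antimatroids \cite{KL88} concerns a construction of greedoids, rather than an optimization problem. From \cite{SG24} we take the Forking Lemma, the function $\grep$, and the description of the strong class. The later work \cite{SG26} identifies that class with \emph{matroidal prerequisite systems}, evaluates $\grep$ from the defining matroid and poset, and gives approximation algorithms for maximization over one such system. Our query lower bound uses the hidden base technique of \cite{Lov81,JK82}. The NP-hard problem we encode is a form of matching with forbidden pairs, as studied in \cite{IRT78}.

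\section{Preliminaries}\label{sec:prelim}

We follow the notation of \cite{SG24} and refer to \cite{KLS91} for greedoids. All sets are finite, and $X+y$ denotes $X\cup\{y\}$.

\subsection{Lattices}
We write $\sqsubseteq$, $\sqsubset$, $\sqcup$ and $\sqcap$ for order, strict order, join and meet. An element is \emph{join-irreducible} if it covers exactly one element. A \emph{semimodular} lattice is graded, and its height function satisfies $r(F\sqcup F')+r(F\sqcap F')\le r(F)+r(F')$.

\subsection{Greedoids}
The \emph{support} $\wt\alpha$ of a word $\alpha$ is its set of letters, and $\epsilon$ is the empty word. A language is \emph{simple} if no word repeats a letter, and \emph{hereditary} if it is closed under prefixes. A \emph{greedoid} over an alphabet $\Sigma$ is a nonempty simple hereditary language $\Lambda$ with the \emph{exchange} property: if $\alpha,\beta\in\Lambda$ and $|\beta|>|\alpha|$, then $\alpha x\in\Lambda$ for some $x\in\wt\beta$. Its words are called \emph{feasible}, and $r(\Lambda)$ is their maximum length. A \emph{loop} is a letter in no feasible word. A greedoid has the \emph{interval property} if, for feasible words with $\wt\beta\subseteq\wt\alpha\subseteq\wt\gamma$, feasibility of $\beta x$ and $\gamma x$ implies feasibility of $\alpha x$.

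Two feasible words are equivalent if the same words can be appended to both. The classes $[\alpha]$ are the \emph{flats}, and $[\alpha]\sqsubseteq F$ means that $\alpha$ is a prefix of a word of $F$. For a flat $F$, the \emph{flat support} $\kappa(F)$ is the union of the supports of its words. The set $\Gamma(F)$ of \emph{continuations} consists of the letters that can be appended to its words. Since words are simple, $\kappa(F)$ and $\Gamma(F)$ are disjoint.

\begin{lemma}[\cite{KLS91,SG24}]\label{lem:basic}
In an interval greedoid the following hold.
\begin{enumerate}
\item[(a)] The flats form a semimodular lattice with height function $r[\alpha]=|\alpha|$.
\item[(b)] For a feasible word $\alpha$ and a flat $F$, we have $[\alpha]\sqsubseteq F$ if and only if $\wt\alpha\subseteq\kappa(F)$.
\item[(c)] \emph{(Forking)} If $F\sqsubseteq F'$ and $x\in\Gamma(F)\setminus\kappa(F')$, then $x\in\Gamma(F')$.
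\end{enumerate}
\end{lemma}

Part (c) is the Forking Lemma of \cite{SG24} applied to $F'$ and $[\mu x]$ with $\mu\in F$, whose meet is $F$.

\subsection{Strong Polymatroid Greedoids}
Call an interval greedoid without loops a \emph{Moore greedoid} if its flat supports are closed under intersection. Equivalently, each letter $y$ has a least flat $m(y)$ whose support contains it, so that
\[
y\in\kappa(F)\iff m(y)\sqsubseteq F.
\]
Indeed, closure under intersection gives such a flat, and the existence of these flats gives $\kappa(F)\cap\kappa(F')=\kappa(F\sqcap F')$. For $X\subseteq\Sigma$ put $m(X)\triangleq\bigsqcup_{y\in X}m(y)$. Then $\grep(X)=r(m(X))$, and $m(\wt\alpha)=[\alpha]$ for feasible $\alpha$ by Lemma~\ref{lem:basic}(b). We abbreviate $F\sqcup m(X)$ and $F\sqcup m(y)$ to $F\sqcup X$ and $F\sqcup y$.

A \emph{polymatroid greedoid} consists of the words in which every letter raises a given polymatroid rank function by exactly one. The function is required to be integral in \cite{KL85}, and more generally \emph{aligned} in \cite{SG24}. The greedoid is \emph{strong} if $\grep$ is such a function. A greedoid is \emph{optimistic} if, for each longest word, every non-loop is a continuation of one of its prefixes. We need two facts from \cite{SG24}. Polymatroid greedoids are optimistic interval greedoids, and the strong ones without loops are exactly the optimistic Moore greedoids.

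\section{Saturated Subgreedoids}\label{sec:saturated}

\begin{definition}[Saturated Subgreedoid]
Let $\Lambda$ be an interval greedoid. A greedoid $\Lambda_i\subseteq\Lambda$ is a \emph{saturated subgreedoid} if it is a union of flats of $\Lambda$. These host flats are called \emph{$i$-independent}. A host flat that is both $1$-independent and $2$-independent is \emph{common}.
\end{definition}

\begin{example}
Let $\mathscr L$ be a semimodular lattice. Take its join-irreducibles as letters, and call a word feasible if each letter raises the height of the join by one. This is a polymatroid greedoid whose flats correspond to the elements of $\mathscr L$. The support of a flat is the set of letters below it, so the greedoid is strong. Its saturated subgreedoids correspond to the nonempty order ideals of $\mathscr L$ whose words satisfy exchange. They are the matroids when $\mathscr L$ is Boolean, the integral polymatroids within a box when $\mathscr L$ is a product of chains, and the distributive supermatroids when $\mathscr L$ is distributive.
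\end{example}

Since $\Lambda_i$ is hereditary, the $i$-independent flats form an order ideal. It follows that $\Lambda_i$ is an interval greedoid. Indeed, if $\wt\beta\subseteq\wt\alpha\subseteq\wt\gamma$ and $\beta x,\gamma x\in\Lambda_i$, then $\alpha x\in\Lambda$ and $[\alpha x]\sqsubseteq[\gamma x]$. So Lemma~\ref{lem:basic} applies to $\Lambda_i$ as well as to the host.

Words that are equivalent in $\Lambda$ remain so when the same word is appended to both. Hence each $i$-independent flat $I$ is contained in a single flat of $\Lambda_i$, which we denote by $\spn iI$. We call $I$ a \emph{basis} of $\spn iI$, and write $\kappa_i(I)$ and $\Gamma_i(I)$ for the support and the continuations of $\spn iI$ in $\Lambda_i$. The map $I\mapsto\spn iI$ preserves order and rank, and $\kappa(I)\subseteq\kappa_i(I)$. By the definition of the order on flats, $\spn iI\sqsubseteq Z$ holds exactly when $I$ lies below some basis of $Z$.

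From here to the end of Section~\ref{sec:intersection}, the host $\Lambda$ is a Moore greedoid with saturated subgreedoids $\Lambda_1$ and $\Lambda_2$. For $i$-independent $I$ we then have
\begin{equation}\label{eq:cont}
y\in\Gamma_i(I)\iff y\in\Gamma(I)\text{ and }I\sqcup y\text{ is $i$-independent}.
\end{equation}

\subsection{Irreducible Letters}

A letter $y$ is \emph{irreducible} if $m(y)$ is join-irreducible. Its \emph{prerequisite} $p(y)$ is the unique host flat covered by $m(y)$.

\begin{lemma}\label{lem:irr}
Let $F$ and $F'$ be host flats.
\begin{enumerate}
\item[(a)] If $F'\not\sqsubseteq F$, then some irreducible $y\in\kappa(F')\setminus\kappa(F)$ has $p(y)\sqsubseteq F$.
\item[(b)] If $y\notin\kappa(F)$ is irreducible and $p(y)\sqsubseteq F$, then $y\in\Gamma(F)$.
\end{enumerate}
In particular, every host flat contains a word made of irreducible letters.
\end{lemma}
\begin{proof}
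For (a), let $J$ be minimal among the flats below $F'$ and not below $F$. Every flat strictly below $J$ is below $J\sqcap F$, so $J$ covers only $J\sqcap F$. A word of $J$ has a letter $y\notin\kappa(F)$, and $m(y)=J$ by minimality. For (b), take a word of $m(y)$ containing $y$. No proper prefix contains $y$, by the definition of $m(y)$. So $y$ is the last letter and $y\in\Gamma(p(y))$, and forking gives $y\in\Gamma(F)$. The final statement follows by applying (a) and (b) repeatedly, starting from $[\epsilon]$.
\end{proof}

Next we compare joins in the host with joins in $\Lambda_i$.

\begin{lemma}\label{lem:join}
Let $I$ and $J$ be $i$-independent. Then $r(\spn iI\sqcup\spn iJ)\le r(I\sqcup J)$. If $I\sqcup J$ is $i$-independent, then $\spn i{I\sqcup J}=\spn iI\sqcup\spn iJ$.
\end{lemma}
\begin{proof}
Start with a word of $I$ and scan a word of $J$ from left to right. Append each letter that is outside the $\Lambda_i$-flat support of the current word. The letters scanned earlier lie in that support, so Lemma~\ref{lem:basic}(b) and (c) show that the word stays in $\Lambda_i$. Let $B$ be the host flat of the final word. By Lemma~\ref{lem:basic}(b), we have $I\sqsubseteq B\sqsubseteq I\sqcup J$ and $\spn iB=\spn iI\sqcup\spn iJ$. This proves the inequality.

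Suppose $I\sqcup J$ is $i$-independent and $B\ne I\sqcup J$. Then $J\not\sqsubseteq B$, so Lemma~\ref{lem:irr} gives $y\in\kappa(J)\cap\Gamma(B)$. As $B\sqcup y\sqsubseteq I\sqcup J$, Eq.~\eqref{eq:cont} gives $y\in\Gamma_i(B)$. This contradicts $\kappa(J)\subseteq\kappa_i(B)$.
\end{proof}

\subsection{The Anchoring Lemma}

Call a letter $y$ \emph{live} if it is irreducible and $m(y)$ is common. A live letter belongs to $\Gamma_i(p(y))$ for both $i$. So forking in $\Lambda_i$ shows that, for live $y$ and $i$-independent $I\sqsupseteq p(y)$,
\begin{equation}\label{eq:live}
y\in\Gamma_i(I)\iff y\notin\kappa_i(I).
\end{equation}

\begin{definition}[Frontier and Anchor]\label{def:frontier}
Let $Z$ be a flat of $\Lambda_i$. Its \emph{frontier} and its \emph{anchor} are
\[
\partial Z\triangleq\{y\text{ live} : y\notin\kappa(Z)\text{ and }\spn i{p(y)}\sqsubseteq Z\},
\qquad
W(Z)\triangleq\bigsqcup_{y\in\partial Z}p(y).
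\]
The join is taken in the host, and the empty join is $[\epsilon]$.
\end{definition}

A common flat can only leave $Z$ through its frontier.

\begin{lemma}\label{lem:frontier}
If $K$ is common and $\spn iK\not\sqsubseteq Z$, then $m(y)\sqsubseteq K$ for some $y\in\partial Z$.
\end{lemma}
\begin{proof}
Choose a minimal $J\sqsubseteq K$ with $\spn iJ\not\sqsubseteq Z$. A word of $J$ made of irreducible letters contains some $y\notin\kappa(Z)$. Then $\spn i{m(y)}\not\sqsubseteq Z$, so minimality gives $m(y)=J$ and $\spn i{p(y)}\sqsubseteq Z$.
\end{proof}

By definition, the prerequisite of a frontier letter lies below some basis of $Z$. The next lemma says that it lies below all of them. Over a poset host, this is a form of the diminishing returns property of supermatroid rank functions \cite{BNP98,MN20}.

\begin{lemma}[Anchoring Lemma]\label{lem:anchor}
Every basis $I$ of a flat $Z$ of $\Lambda_i$ satisfies $W(Z)\sqsubseteq I$.
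\end{lemma}
\begin{proof}
Let $y\in\partial Z$. Forking in $\Lambda_i$, from $\spn i{p(y)}$ to $Z$, gives $y\in\Gamma_i(I)$. So $I\sqcup y$ is $i$-independent. Suppose $p(y)\not\sqsubseteq I$. Lemma~\ref{lem:irr} gives a letter $x\in\kappa(p(y))\cap\Gamma(I)$. Since $I\sqcup x\sqsubseteq I\sqcup y$, Eq.~\eqref{eq:cont} gives $x\in\Gamma_i(I)$. But $x\in\kappa(p(y))\subseteq\kappa(Z)=\kappa_i(I)$, a contradiction.
\end{proof}

Consequently the frontier can be read from any one basis:
\begin{equation}\label{eq:frontier}
\partial\spn iI=\{y\text{ live} : p(y)\sqsubseteq I\text{ and }y\in\Gamma_i(I)\}.
\end{equation}

\section{The Intersection Theorem}\label{sec:intersection}

Neither Edmonds' formula nor his algorithm applies verbatim, as two examples show.

\begin{example}\label{ex:formula}
Let the host be the poset antimatroid in which $h$ precedes each of $y_1,\dots,y_4$. Let $\Lambda_1$ allow at most one of $y_1,y_2$, and let $\Lambda_2$ allow at most one of $y_3,y_4$. A longest common word has length $3$. However, a flat of $\Lambda_1$ and a flat of $\Lambda_2$ whose supports cover the alphabet have total rank at least $4$. The natural choice, $G=[hy_1]$ and $A=[hy_3]$, counts $h$ twice.
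\end{example}

\begin{example}\label{ex:paths}
Take the uniform matroid of rank $3$ on $\{a,b,c,z\}$, and add two letters $u,v$ that become available once $z$ is spanned. Let $\Lambda_1$ allow at most three letters other than $u$, and let $\Lambda_2$ allow at most three letters other than $v$. The common word $abc$ is shorter than the common word $azuv$. An augmenting path from $abc$ would have to start at $u$. But $u$ cannot replace any letter of $abc$, since the remaining two do not span $z$.
\end{example}

\subsection{Barriers}

The anchor corrects the double counting in Example~\ref{ex:formula}, where $W(G)=[h]$.

\begin{definition}[Barrier]\label{def:barrier}
A flat $G$ of $\Lambda_1$ and a flat $A$ of $\Lambda_2$ form a \emph{barrier} if:
\begin{enumerate}
\item $W(G)$ lies below some basis of $A$, and
\item for each $y\in\partial G$, the flat $m(y)$ lies below some but not all bases of $A$.
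\end{enumerate}
The \emph{value} of the barrier is $r(G)+r(A)-r(W(G))$.
\end{definition}

The supports of $G$ and $A$ need not cover the alphabet. The words ``but not all'' are what control the letters beyond the frontier.

\begin{proposition}\label{prop:weak}
The rank of a common flat is at most the value of any barrier.
\end{proposition}
\begin{proof}
Let $K$ be common, let $(G,A)$ be a barrier, and put $W=W(G)$. Let $K_0$ be the join of all host flats $J\sqsubseteq K$ with $\spn1J\sqsubseteq G$. Every flat below $K$ is common, so $\spn1{K_0}\sqsubseteq G$ by Lemma~\ref{lem:join}. Hence $K_0$ lies below a basis of $G$. By the Anchoring Lemma that basis also lies above $W$, so $r(K_0\sqcup W)\le r(G)$.

The first barrier condition makes $W$ a $2$-independent flat with $\spn2W\sqsubseteq A$. In the lattice of flats of $\Lambda_2$, put
\[
Q=\spn2{K_0}\sqcup\spn2W\qquad\text{and}\qquad Z=Q\sqcup A.
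\]
Lemma~\ref{lem:join} gives $r(Q)\le r(K_0\sqcup W)\le r(G)$. As $\spn2W\sqsubseteq Q\sqcap A$, semimodularity gives
\[
r(Z)\le r(G)+r(A)-r(W).
\]
So it suffices to prove $\spn2K\sqsubseteq Z$.

Suppose not. By Lemma~\ref{lem:frontier} there is $z\in\partial Z$ with $m(z)\sqsubseteq K$. Since $z\notin\kappa(Z)$, we have $m(z)\not\sqsubseteq K_0$, and therefore $\spn1{m(z)}\not\sqsubseteq G$. A second application of Lemma~\ref{lem:frontier} gives $y\in\partial G$ with $m(y)\sqsubseteq m(z)$. Now $m(y)$ lies below some basis of $A$, whereas $z\notin\kappa(A)$. Hence $m(y)\ne m(z)$, and
\[
m(y)\sqsubseteq p(z)\sqsubseteq W(Z).
\]
Choose a basis $I$ of $A$ with $m(y)\not\sqsubseteq I$, and a basis $I'$ of $Z$ above $I$. The Anchoring Lemma, now applied to $\Lambda_2$, gives $m(y)\sqsubseteq I'$. So $I\sqcup y$ is $2$-independent, and Lemma~\ref{lem:join} gives $\spn2{I\sqcup y}=A\sqcup\spn2{m(y)}=A$. This is impossible because $r(I\sqcup y)>r(I)=r(A)$.
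\end{proof}

\subsection{An Augmentation Algorithm}

Given a common flat $X$ of rank $k$, Algorithm~\ref{alg:augment} finds either a larger common flat or a barrier. Where the classical search would record an exchange as an arc, this algorithm performs it and stores the resulting common flat. All stored flats lie above one flat $D$, which shrinks by one rank in each round. Working with flats allows the word for $D$ to be rewritten so that it passes through the anchor. In Example~\ref{ex:paths}, the first round replaces $D=[abc]$ by a line through $z$.

\begin{algorithm}[ht]
\DontPrintSemicolon
$D\gets X$ and $\mathcal S\gets(\varnothing)$\;
\While{true}{
  $G\gets\spn1D$ and $W\gets W(G)$\;
  \If{no $S\in\mathcal S$ and $y\in\partial G$ satisfy $y\in\Gamma_1(D\sqcup S)\cap\Gamma_2(W\sqcup S)$}{
    \Return the pair $(G,\spn2{W\sqcup S_0})$, where $S_0$ is the first member of $\mathcal S$\;
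  }
  choose such $S$ and $y$, and put $T\gets S+y$\;
  $D'\gets$ a maximal flat with $W\sqsubseteq D'\sqsubseteq D$ such that $D'\sqcup T$ is $2$-independent\;
  \lIf{$D'=D$}{\Return the flat $D\sqcup T$}
  $x\gets$ an irreducible letter in $\kappa(D)\setminus\kappa(D')$ with $p(x)\sqsubseteq D'$\;
  add $x$ to every member of $\mathcal S$, then append $T$ to $\mathcal S$ and put $D\gets D'$\;
}
\caption{Augmenting a common flat $X$}\label{alg:augment}
\end{algorithm}

We show that at the start of each round, with $t=k-r(D)$, the list $\mathcal S=(S_0,\dots,S_t)$ satisfies:
\begin{enumerate}
\item[(I1)] Each $S_j$ is a $t$-element subset of $\partial G$, and $D\sqcup S_j$ is a common flat of rank $k$.
\item[(I2)] Each $u\in\partial G$ lies outside $\kappa_1(D\sqcup S_j)$ for some $j$.
\item[(I3)] For each $j\ge1$ there are $l<j$ and $u\notin\kappa_1(D\sqcup S_l)$ with $S_j\setminus S_l=\{u\}$.
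\end{enumerate}
These hold initially, when $t=0$. Note that $W\sqsubseteq D$ by the Anchoring Lemma.

\begin{lemma}\label{lem:skew}
Let $T\subseteq\partial G$ satisfy $r(D\sqcup T)=r(D)+|T|$, and let $W\sqsubseteq F\sqsubseteq D$. Then any word of $F$ followed by the letters of $T$, in any order, is a word of $F\sqcup T$. In particular $r(F\sqcup T)=r(F)+|T|$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:irr}(b), a letter of $T$ raises the rank of a flat above $W$ by at most one. So no $u\in T$ lies in $\kappa(D\sqcup T')$, where $T'$ is the set of letters of $T$ preceding $u$. Then $u\notin\kappa(F\sqcup T')$, and Lemma~\ref{lem:irr}(b) gives $u\in\Gamma(F\sqcup T')$.
\end{proof}

\begin{lemma}\label{lem:step}
Suppose (I1)--(I3) hold and the algorithm finds $S$ and $y$. Then it either returns a common flat of rank $k+1$, or lowers $r(D)$ by one and preserves (I1)--(I3).
\end{lemma}
\begin{proof}
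By the choice of $y$, the flat $D\sqcup T$ is $1$-independent of rank $k+1$, and $W\sqcup T$ is $2$-independent. So $D'$ exists and Lemma~\ref{lem:skew} applies to $T$. If $D'=D$, then $D\sqcup T$ is common and we are done.

Let $D'\ne D$. We claim that $r(D')=r(D)-1$. Otherwise $r(D'\sqcup T)<k$ by Lemma~\ref{lem:skew}. A word of $D$ followed by the letters of $S$ is a word of $\Lambda_2$ of length $k$. By exchange, one of its letters $v$ lies in $\Gamma_2(D'\sqcup T)$. This letter is not in $S$, so $v\in\kappa(D)\setminus\kappa(D')$. Then $D'\sqcup v$ contradicts the maximality of $D'$, proving the claim.

The letter $x$ exists by Lemma~\ref{lem:irr}(a), and $D=D'\sqcup x$. Put $G'=\spn1{D'}$. Since $W\sqsubseteq D'\sqsubseteq D$, we have $\partial G\subseteq\partial G'$. Since $D$ is common, $x$ is live and lies in $\Gamma_1(D')$, so $x\in\partial G'$. Also $x\notin\partial G$, because $x\in\kappa(D)$. Thus all members of the new list are $(t+1)$-element subsets of $\partial G'$.

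The old flats are unchanged, as $D'\sqcup(S_j+x)=D\sqcup S_j$. The new flat $D'\sqcup T$ has rank $k$ by Lemma~\ref{lem:skew}. It is $2$-independent by construction, and $1$-independent because it lies below $D\sqcup T$. This gives (I1). Invariant (I3) persists for the old members. It holds for $T$ because $T\setminus(S+x)=\{y\}$ and $y\notin\kappa_1(D\sqcup S)$.

For (I2), let $u\in\partial G'$. If $u\notin\kappa(G)$, then $u\in\partial G$ and one of the old flats serves. So let $u\in\kappa(G)$, and take a word $\delta\in D'$. By Eq.~\eqref{eq:frontier}, $\delta u\in\Lambda_1$. This word has length $r(G)$ and support in $\kappa(G)$, so $\delta u\in G$. If $u\in\kappa_1(D'\sqcup T)$, it follows that $G\sqsubseteq\spn1{D'\sqcup T}$, and hence $x\in\kappa_1(D'\sqcup T)$. However, $(D'\sqcup T)\sqcup x=D\sqcup T$ is $1$-independent of rank $k+1$. So $x\in\Gamma_1(D'\sqcup T)$ by Lemma~\ref{lem:irr}(b) and Eq.~\eqref{eq:cont}, a contradiction. Hence $u\notin\kappa_1(D'\sqcup T)$.
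\end{proof}

\begin{lemma}\label{lem:stop}
Suppose (I1)--(I3) hold and the algorithm finds no $S$ and $y$. Then it returns a barrier of value $k$.
\end{lemma}
\begin{proof}
Put $A_j=\spn2{W\sqcup S_j}$, which has rank $r(W)+t$ by Lemma~\ref{lem:skew}. By Eq.~\eqref{eq:live}, the stopping condition says that for all $j$,
\begin{equation}\label{eq:stop}
\partial G\setminus\kappa_1(D\sqcup S_j)\subseteq\kappa(A_j).
\end{equation}
For $j\ge1$ take $l$ and $u$ from (I3). Then $u\in\kappa(A_l)$ by Eq.~\eqref{eq:stop}. So a word of $W$ followed by the letters of $S_j$ has its support in $\kappa(A_l)$. This gives $A_j\sqsubseteq A_l$, and equality follows from the ranks. By induction all the $A_j$ equal one flat $A$.

The basis $W\sqcup S_0$ of $A$ lies above $W$. Given $y\in\partial G$, use (I2) to choose $j$ with $y\notin\kappa_1(D\sqcup S_j)$. Then $m(y)$ is not below the basis $W\sqcup S_j$ of $A$. But $y\in\kappa(A)$ by Eq.~\eqref{eq:stop}, so $m(y)$ is below some other basis. Thus $(G,A)$ is a barrier, and its value is $r(D)+(r(W)+t)-r(W)=k$.
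\end{proof}

\begin{proof}[Proof of Main Results~\ref{mr:minmax} and~\ref{mr:alg}]
By Lemmas~\ref{lem:step} and~\ref{lem:stop}, Algorithm~\ref{alg:augment} ends within $k+1$ rounds, with a common flat of rank $k+1$ or a barrier of value $k$. Start from $X=[\epsilon]$ and repeat until a barrier is returned. Together with Proposition~\ref{prop:weak}, this proves Main Result~\ref{mr:minmax}.

For the implementation, store a host flat as any set $Y$ of letters for which it equals $m(Y)$, and store a flat of $\Lambda_i$ as one of its bases. Joins in the host are unions, and $m(Y)\sqsubseteq m(Y')$ if and only if $\grep(Y\cup Y')=\grep(Y')$. For a letter $y$, let $P=\{x : m(x)\sqsubset m(y)\}$. Then $m(P)$ is the join of all flats strictly below $m(y)$. So $y$ is irreducible exactly when $\grep(P)<\grep(\{y\})$, and in that case $p(y)=m(P)$. Lemma~\ref{lem:irr} now builds a word of any host flat in polynomial time. Hence $i$-independence costs one feasibility query, and the live letters cost at most $2n$.

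In each round, $\partial G$ is found from Eq.~\eqref{eq:frontier} with at most $n$ queries. There are $O(n\,r(\Lambda))$ pairs $(S,y)$, and each is tested with two queries using Lemma~\ref{lem:irr}(b) and Eq.~\eqref{eq:cont}. The candidates for $D'$ form an order ideal of the interval from $W$ to $D$. So by Lemma~\ref{lem:irr}, a maximal one is reached from $W$ by adding one irreducible letter at a time, with $O(n\,r(\Lambda))$ queries. There are $O(r(\Lambda)^2)$ rounds in total, which proves Main Result~\ref{mr:alg}.
\end{proof}

\section{The Dichotomy}\label{sec:dichotomy}

We now drop the assumption that the host is a Moore greedoid. The following criterion will verify exchange in our constructions.

\begin{lemma}\label{lem:criterion}
Let $\Lambda'$ be a nonempty simple hereditary language. Suppose each $\alpha\in\Lambda'$ has a set of letters $\sigma(\alpha)$ such that:
\begin{enumerate}
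\item[(i)] no word of $\Lambda'$ with support in $\sigma(\alpha)$ is longer than $\alpha$, and
\item[(ii)] if $\beta x\in\Lambda'$, $\wt\beta\subseteq\sigma(\alpha)$ and $x\notin\sigma(\alpha)$, then $\alpha x\in\Lambda'$.
\end{enumerate}
Then $\Lambda'$ is a greedoid.
\end{lemma}
\begin{proof}
By (i), a word longer than $\alpha$ has a letter outside $\sigma(\alpha)$. By (ii), the first such letter can be appended to $\alpha$.
\end{proof}

\subsection{Pendant Extensions}

The \emph{direct sum} of greedoids on disjoint alphabets consists of all shuffles of their words. The \emph{pendant extension} of $\Lambda$ at a letter $z$, by a new letter $u$, is
\[
\Lambda\cup\{\alpha u\beta : \alpha\beta\in\Lambda\text{ and }z\in\kappa[\alpha]\}.
\]

\begin{lemma}\label{lem:pendant}
Both operations preserve the class of interval greedoids without loops, and the class of Moore greedoids. The flats of a direct sum are the tuples of flats of the summands. The flats of a pendant extension are the pairs $(F,S)$, where $F$ is a flat of $\Lambda$, $S\subseteq\{u\}$, and $z\in\kappa(F)$ if $S\ne\varnothing$. The support of $(F,S)$ is $\kappa(F)\cup S$.
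\end{lemma}
\begin{proof}
For direct sums every statement is checked in each summand separately. For a word of the extension, let $F$ be its flat in $\Lambda$ after deleting $u$, and let $S$ record whether $u$ occurs. By Lemma~\ref{lem:basic}(b) and (c), the sets $\kappa(F)\cup S$ satisfy Lemma~\ref{lem:criterion}, so the extension is a greedoid. The interval property for an old letter is inherited by deleting $u$. For the letter $u$ it holds because $\kappa(F)$ grows with the support of the word.

The pair $(F,S)$ determines which words can be appended. Conversely, the appendable words that avoid $u$ determine $F$, and $S$ is empty exactly when some appendable word contains $u$. This identifies the flats, and their supports follow. If $\Lambda$ is a Moore greedoid, then an old letter $x$ has least flat $(m(x),\varnothing)$, and $u$ has least flat $(m(z),\{u\})$.
\end{proof}

\subsection{Simulating a Third Matroid}\label{subsec:gadget}

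Let $\Theta$ be an interval greedoid without loops that is not a Moore greedoid. Then for some letter $z$, the family $\mathcal U=\{F : z\in\kappa(F)\}$ has at least two minimal members. Choose a minimal flat $R$ lying above two of them, and call these $F_1$ and $F_2$. Both lie strictly below $R$. By the choice of $R$,
\begin{equation}\label{eq:unique}
\text{a flat strictly below $R$ lies above at most one minimal member of $\mathcal U$.}
\end{equation}

Fix $N\ge1$. Put $E=\{1,\dots,N\}\times\{1,2\}$, and partition it into the pairs $E_c=\{(c,1),(c,2)\}$. Take $N$ copies of $\Theta$, and extend copy $c$ at $z$ by four pendant letters $u^i_e$, where $e\in E_c$ and $i\in\{1,2\}$. Let the host $\Theta_N$ be the direct sum of these extended copies. By Lemma~\ref{lem:pendant}, its flats are the tuples
\[
(H_1,\dots,H_N;S_1,S_2),
\]
where $H_c$ is a flat of $\Theta$, the set $S_i\subseteq E$ records which letters $u^i_e$ occur, and $H_c\in\mathcal U$ whenever $S_1\cup S_2$ meets $E_c$.

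Given matroids $M_1$ and $M_2$ on $E$, let $\Lambda_1$ be the union of the host flats satisfying:
\begin{enumerate}
\item[(C1)] $H_c\sqsubseteq R$ for all $c$,
\item[(C2)] $(c,j)\in S_2$ implies $F_j\sqsubseteq H_c\sqsubset R$,
\item[(C3)] $S_1$ is independent in $M_1$.
\end{enumerate}
Define $\Lambda_2$ in the same way, with $S_1$ and $S_2$ interchanged and $M_2$ in place of $M_1$.

\begin{lemma}\label{lem:gadget}
$\Lambda_1$ and $\Lambda_2$ are saturated subgreedoids of $\Theta_N$.
\end{lemma}
\begin{proof}
By symmetry we treat $\Lambda_1$. It contains $\epsilon$, and (C1) and (C3) pass to prefixes. For (C2), suppose a prefix of a word of $\Lambda_1$ contains $u^2_{(c,j)}$. Its flat in copy $c$ lies above a minimal member of $\mathcal U$. This member and $F_j$ both lie below $H_c\sqsubset R$, so they coincide by Eq.~\eqref{eq:unique}. Hence $\Lambda_1$ is hereditary.

Let $\alpha\in\Lambda_1$ have flat $(H_1,\dots,H_N;S_1,S_2)$. By (C2) and Eq.~\eqref{eq:unique}, $|S_2\cap E_c|\le1$. So the \emph{load} $r(H_c)+|S_2\cap E_c|$ of copy $c$ is at most $r(R)$. Call the copy \emph{full} if equality holds. A full copy has $H_c\in\mathcal U$, since either $H_c=R$ or $S_2$ meets $E_c$. Let $\sigma(\alpha)$ consist of:
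\begin{itemize}
\item the letters $u^1_e$ with $e$ in the $M_1$-span of $S_1$;
\item in each full copy $c$, all letters of $\Theta$ and both letters $u^2_e$ with $e\in E_c$;
\item in each other copy $c$, the letters of $\kappa(H_c)$ and the letters $u^2_e$ with $e\in S_2\cap E_c$.
\end{itemize}
We check Lemma~\ref{lem:criterion}. The length of $\alpha$ is $|S_1|$ plus the sum of its loads. A word of $\Lambda_1$ supported in $\sigma(\alpha)$ has at most $|S_1|$ letters $u^1_e$, and in each copy its load is at most that of $\alpha$. This is (i).

For (ii), let $\beta x\in\Lambda_1$ with $\wt\beta\subseteq\sigma(\alpha)$ and $x\notin\sigma(\alpha)$. Say $x$ belongs to copy $c$, where $\beta$ has flat $H'_c$. If this copy is not full for $\alpha$, then $H'_c\sqsubseteq H_c$. There are three cases.
\begin{enumerate}
\item Let $x=u^1_e$. Then $H'_c\in\mathcal U$, so $H_c\in\mathcal U$ whether or not the copy is full. Also $e\notin S_1$, and $S_1+e$ is independent in $M_1$.
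\item Let $x=u^2_{(c,j)}$. Then the copy is not full, $(c,j)\notin S_2$, and $F_j\sqsubseteq H'_c\sqsubseteq H_c\sqsubset R$.
\item Let $x$ be a letter of $\Theta$. Then the copy is not full, and $x\in\Gamma(H_c)$ by forking. Since $x\in\kappa(R)$, appending it preserves (C1). If $S_2$ meets $E_c$, then $r(H_c)\le r(R)-2$, so (C2) is preserved as well.
\end{enumerate}
In each case $\alpha x\in\Lambda_1$.
\end{proof}

Let $\nu(M_1,M_2)$ be the largest size of a set that is independent in both matroids and contains at most one element of each pair $E_c$.

\begin{lemma}\label{lem:value}
The longest words of $\Lambda_1\cap\Lambda_2$ have length $N\,r(R)+\nu(M_1,M_2)$.
\end{lemma}
\begin{proof}
Consider a common flat. If $S_1\cup S_2$ misses $E_c$, then copy $c$ contributes at most $r(R)$ to its rank. Otherwise $r(H_c)\le r(R)-1$, and by Eq.~\eqref{eq:unique} the set $S_1\cup S_2$ contains exactly one element of $E_c$. In both cases the copy contributes at most $r(R)+|S_1\cap S_2\cap E_c|$. The set $S_1\cap S_2$ is independent in both matroids and meets each pair at most once, which gives the upper bound.

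Conversely, let $S$ attain $\nu(M_1,M_2)$ and put $S_1=S_2=S$. For $(c,j)\in S$, let $H_c$ be a flat above $F_j$ that is covered by $R$. For the other copies let $H_c=R$. This is a common flat of the stated rank.
\end{proof}

\begin{proof}[Proof of Main Result~\ref{mr:dichotomy}]
The first part is Main Result~\ref{mr:alg}. For the second, $\mathcal C$ contains some $\Theta$ as above, and hence every $\Theta_N$. The number $n$ of letters of $\Theta_N$ is a constant multiple of $N$, and its function $\grep$ is a sum of $N$ values from a fixed table. By Lemma~\ref{lem:value}, solving the intersection problem decides whether $\nu(M_1,M_2)=N$. Equivalently, it decides whether some transversal of the pairs $E_c$ is independent in both matroids.

For NP-hardness, take a 3-CNF formula and let $c$ range over its $N$ literal occurrences. Read $(c,1)$ and $(c,2)$ as setting the variable of $c$ to true and to false. For a variable with occurrences $c_1,\dots,c_d$, give the partition matroid $M_2$ the blocks $\{(c_s,1),(c_{s+1},2)\}$ of capacity one, with indices modulo $d$. An independent transversal containing $(c_s,1)$ must contain $(c_{s+1},1)$. So the transversals independent in $M_2$ are exactly the truth assignments. For each clause, give $M_1$ a block of capacity two consisting of the three elements that falsify its literals, and leave all other elements unconstrained. Then $\nu(M_1,M_2)=N$ if and only if the formula is satisfiable.

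For the query bound, let $N$ be even and define $M_2$ as above from $N/2$ variables with two occurrences each. Let $\mathcal T$ be its family of $2^{N/2}$ independent transversals. Two members of $\mathcal T$ share at most $N-2$ elements. So for any $\mathcal T'\subseteq\mathcal T$, the $N$-element subsets of $E$ outside $\mathcal T'$ are the bases of a sparse paving matroid, which we take as $M_1$. We have $\nu<N$ for $\mathcal T'=\mathcal T$, and $\nu=N$ for $\mathcal T'=\mathcal T\setminus\{T\}$. These two instances answer a feasibility query differently only if the queried word has $S_1=T$. If an algorithm makes at most $q$ queries, then for some $T$ it makes such a query on the first instance with probability at most $q/2^{N/2}$. Success with probability $2/3$ on both instances therefore requires $q\ge2^{N/2}/3$.

Finally, a polymatroid greedoid without loops is strong exactly when it is a Moore greedoid. By Lemma~\ref{lem:pendant}, this holds exactly when the class it generates falls under the first part.
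\end{proof}

The \emph{undirected branching greedoid} of a rooted graph consists of the edge sequences that grow a tree from the root. It is a polymatroid greedoid \cite{KL85}, and it was observed in \cite{SG24} that a cycle can prevent it from being strong.

\begin{corollary}
The intersection problem over undirected branching greedoids is NP-hard and requires $2^{\Omega(n)}$ feasibility queries, even when every block of the graph is an edge or a $4$-cycle.
\end{corollary}
\begin{proof}
Let $\Theta$ come from a $4$-cycle through the root, with an edge $z$ joining the vertex opposite the root to a new leaf. The two paths from the root to this leaf are flat supports. Their intersection $\{z\}$ is not. A pendant extension at $z$ attaches a new edge at the far end of $z$, and a direct sum identifies roots. So every $\Theta_N$ is of the stated form.
\end{proof}

\begin{remark}\label{rem:diw}
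A supermatroid on a lattice in the sense of \cite{DIW72} is a nonempty order ideal in which, whenever $r(I)<r(J)$, some member strictly above $I$ lies below $I\sqcup J$ (see \cite{MN20}). By exchange, the independent flats of any saturated subgreedoid form one. Hence intersecting two such supermatroids is NP-hard on the powers of one fixed semimodular lattice. Main Result~\ref{mr:alg} applies to the same lattices through a different host, whose letters are the join-irreducibles. It requires exchange to hold for those letters.
\end{remark}

\appendix

\section{Weighted Intersection over Strong Hosts Is Hard}\label{app:weights}

Weighted matroid intersection is tractable, so one may ask for a weighted form of Main Result~\ref{mr:alg}. Call weights $w$ \emph{order-consistent} if $m(x)\sqsubseteq m(y)$ implies $w(x)\ge w(y)$.

\begin{proposition}
Finding a common word of maximum weight in two saturated subgreedoids of a strong polymatroid greedoid is NP-hard, even for order-consistent weights in $\{2,3\}$.
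\end{proposition}
\begin{proof}
Build the host $\Theta_N$ as in Section~\ref{subsec:gadget}, but let $\Theta$ be the uniform matroid of rank $3$ on four letters, one of which is $z$. This host is a Moore greedoid by Lemma~\ref{lem:pendant}. Every old letter is a continuation of $\epsilon$, and every pendant letter occurs in every longest word. So the host is optimistic, and hence strong.

Let $\Lambda_1$ require that $S_1$ be independent in $M_1$ and that $r(H_c)+|S_2\cap E_c|\le3$ for all $c$. Define $\Lambda_2$ symmetrically. Both languages are hereditary. Take the sets $\sigma(\alpha)$ from Lemma~\ref{lem:gadget}, where a copy is now full when its load is $3$. Condition (i) of Lemma~\ref{lem:criterion} and the case $x=u^1_e$ of (ii) hold as before. Any other $x$ belongs to a copy that is not full. It is then a host continuation of $\alpha$, because $H'_c\sqsubseteq H_c$, and appending it keeps the load at most $3$. So both languages are saturated subgreedoids.

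Give weight $2$ to $z$ and to the pendant letters, and weight $3$ to all other letters. These weights are order-consistent. For a common word and a copy $c$, let $s=\max_i|S_i\cap E_c|$.
\begin{itemize}
\item If $s=0$, the copy has weight at most $9$, and $9$ is attainable.
\item If $s=1$, then $H_c$ has rank at most $2$ and spans $z$, so the word uses $z$. The copy has weight at most $5+4=9$.
\item If $s=2$, then $H_c=[z]$. The copy has weight $10$ if all four pendant letters occur, and at most $8$ otherwise.
\end{itemize}
Hence the maximum weight is $9N$ plus the largest number of pairs $E_c$ whose union is independent in both matroids.

Given an instance of three-dimensional matching, let $c$ range over its triples. Let $M_1$ be the partition matroid, with unit capacities, that groups the elements $(c,1)$ by first coordinate and the elements $(c,2)$ by second coordinate. Let $M_2$ group the elements $(c,1)$ by third coordinate and leave the rest unconstrained. A union of pairs is then independent in both matroids exactly when the corresponding triples are disjoint.
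\end{proof}

\end{document}
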